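# AI Capacity Based on Gaussian Complexity: An Exact Law

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We determine how many patterns can be told apart in Gaussian noise when the only restriction on the pattern class is its Gaussian complexity. With noise variance $\sigma^2$ and complexity $g$, the capacity is exactly $\operatorname{arsinh}(g/2\sigma)$ nats per coordinate, for every $g$ and $\sigma$. The converse is a lower bound on complexity in terms of mutual information, and it holds in every dimension. Above the capacity the error probability tends to one, and feedback does not raise the capacity. Although no power constraint is imposed, every optimal class contains a capacity-achieving Shannon code of one specific power. We also find the exact worst-case estimation error at a given complexity and the exact capacity in coloured noise.**

*Impact Statement:* **Complexity measures are normally used to bound generalization error from above. Here the question is reversed: how much complexity does reliable recognition require? For Gaussian complexity and Gaussian noise, the answer is a closed formula that is both necessary and attainable.**

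## I. INTRODUCTION

Patterns that remain distinguishable in noise must be well spread out. A well spread class also correlates with pure noise, so it has large complexity in the sense of learning theory. Reliable recognition therefore has a price in complexity.

Zhou [1] treats a classifier as a communication channel and postulates a mapping $\phi$ from Rademacher complexity to Shannon rate. From it he derives conditions for the error rate to approach zero. The mapping is given only as a qualitative sketch, and its extension to Gaussian complexity is left as future work. We carry out that extension and compute the mapping. With rate defined as the logarithm of the number of patterns per coordinate, it is

$$\phi(g)=\operatorname{arsinh}\frac{g}{2\sigma}. \qquad (1)$$

No class of complexity $g$ supports a higher rate, and some classes attain this one.

## II. BACKGROUND

Gaussian complexity [3] is the Gaussian width divided by the dimension. Two known inequalities bound the reliable rate $R$ in terms of it.

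- McMullen's inequality [4], in the coding interpretation of Mourtada [5], gives $R\le g/\sigma$.
- The dimensional form [7], [8] of Talagrand's transport inequality [6] couples the channel output $Y$ to a standard Gaussian vector $Z$ with $E\langle Y,Z\rangle\ge n\sigma e^{R}$. The noise accounts for at most $n\sigma$ of this, so $R\le\ln(1+g/\sigma)$.

Both bounds exceed (1) for every $g>0$, by a factor tending to 2 as $g\to0$.

Several other results are close in spirit. Liu [9] derives minoration inequalities from mixed volumes. Eldan and Ledoux [10] use a coupling and integration by parts to compare Fisher information, entropy and width. Recent papers [11]–[13] compare the width, up to constant factors, with estimation error integrated over all noise levels. To our knowledge, the exact relation between complexity and rate has not been determined before.

Our proof uses the triangular map of Knothe and Rosenblatt [14]. Its entropy formula is used in [6] and in Rioul's proof of the entropy power inequality [15]. Its Lipschitz property after Gaussian smoothing goes back to Bakry and Ledoux [16]. The new step is to evaluate exactly the part of the correlation that comes from the noise. What remains is a hyperbolic sine, and the Lipschitz property keeps its argument in the range where it is convex.

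**Section III** describes the model and the optimal design. **Section IV** contains the theorems and proofs. **Section V** gives examples and open questions, and **Section VI** summarizes the results.

## III. METHODOLOGY

A pattern is a vector $x\in\mathbb R^n$, for example the scores of a hypothesis on $n$ inputs. A class is a nonempty compact set $F\subset\mathbb R^n$. Its Gaussian complexity is

$$G(F)=\frac1n\,E\max_{x\in F}\langle x,Z\rangle,\qquad Z\sim N(0,I_n). \qquad (2)$$

It is monotone under inclusion and is unchanged by translations and rotations. The quantity $nG$ is additive over Cartesian products.

The classifier observes $Y=X+N$, where $X\in F$ and $N\sim N(0,\sigma^2I_n)$ is independent of $X$. A finite class has rate $R(F)=\frac1n\ln|F|$. Its error $e(F)$ is the least probability of misidentifying a uniformly chosen $X$ from $Y$.

The **capacity** $C(g)$ is the supremum of $\liminf R(F_n)$ over all sequences $F_n\subset\mathbb R^n$ with $G(F_n)\le g$ and $e(F_n)\to0$. The norms of the patterns are not otherwise restricted.

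Put $P_g=\sigma^2(e^{2\phi(g)}-1)$, so that

$$\phi(g)=\tfrac12\ln\left(1+P_g/\sigma^2\right),\qquad g^2=P_g\left(1-e^{-2\phi(g)}\right). \qquad (3)$$

The following design turns out to be optimal.

1) From the complexity budget $g$ and the noise level, compute $\phi(g)$ and $P_g$.

2) Choose a rate $R<\phi(g)$.

3) Take as patterns a Shannon code of rate $R$ in the ball of radius $\sqrt{nP_g}$. The ball exceeds the budget, but the code does not.

4) Classify by the nearest pattern.

To show that no design does better, we transform the observation $Y$ into a standard Gaussian vector that is still correlated with $X$. This vector is then used as $Z$ in (2).

## IV. THEORY AND ANALYSIS

Logarithms are natural. For a bounded random vector $X\in\mathbb R^n$, let $Y_t$ be its observation in Gaussian noise of variance $1/t$ per coordinate, and write

$$I(t)=\tfrac1n I(X;Y_t),\qquad m(t)=\tfrac1nE\|X-E[X\mid Y_t]\|^2 .$$

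Besides Fano's inequality, we use three standard facts.

**(F1)** [2], [18] Let $0<R\le\frac12\ln(1+P/\sigma^2)$. There are classes $F_n$ in the ball of radius $\sqrt{nP}$ with $|F_n|\le e^{nR}$, $R(F_n)\to R$ and $e(F_n)\to0$. Every $X$ in that ball has $I(t)\le\frac12\ln(1+tP)$.

**(F2)** [17] The function $I(t)$ is concave, $I(0)=0$, and $I'(t)=m(t)/2$.

**(F3)** $t\,m(t)\le1-e^{-2I(t)}$. This combines Stam's inequality $e^{2h(Y_t)/n}J(Y_t)\ge2\pi en$ [19] with the identity $n\,m(t)=n/t-J(Y_t)/t^2$ [17]. Here $h$ is differential entropy and $J$ is Fisher information.

We start with one coordinate. Let $\Phi$ and $\gamma$ be the standard normal distribution function and density.

**Lemma 1:** Let $X$ be a bounded real random variable, and let $Y=X+N$ with $N\sim N(0,\sigma^2)$ independent of $X$. Let $\Psi$ be the distribution function of $Y$, and put $T=\Phi^{-1}\circ\Psi$. Then $Z=T(Y)$ is standard normal and

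$$E[XZ]\ge2\sigma\sinh I(X;Y).$$

**The proof** expresses both sides through $L=-\ln(\sigma T'(Y))$. The density $p$ of $Y$ is smooth and positive. Hence $T$ is a smooth increasing bijection of $\mathbb R$, $Z$ is standard normal, and $p=\gamma(T)\,T'$.

First we show that $L\ge0$. The function $U=\gamma\circ\Phi^{-1}$ is concave, because $U''=-1/U$. By Jensen's inequality,

$$\sigma p(y)=E\,U\!\left(\Phi\!\left(\tfrac{y-X}{\sigma}\right)\right)\le U(\Psi(y))=\gamma(T(y)).$$

Thus $\sigma T'\le1$.

Next, $h(Y)=-E\ln\gamma(Z)-E\ln T'(Y)$. Subtracting $h(N)$ gives

$$I(X;Y)=E\,L. \qquad (4)$$

Finally, let $S=T^{-1}$. If $|X|\le b$, then $|\sigma T(y)-y|\le b$, so $S$ grows at most linearly. Also $T$ is Lipschitz. Gaussian integration by parts, first in $Z$ and then in $N$, gives

$$E[YZ]=E\,S'(Z)=\sigma E\,e^{L},\qquad E[NZ]=\sigma^2E\,T'(Y)=\sigma E\,e^{-L}.$$

Therefore

$$E[XZ]=2\sigma\,E\sinh L. \qquad (5)$$

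Since $\sinh$ is convex on $[0,\infty)$, the lemma follows from (4) and (5). □

The next lemma allows each coordinate to depend on earlier observations.

**Lemma 2:** Let $W,N_1,\dots,N_\ell$ be independent, with $N_i\sim N(0,\sigma_i^2)$. Let $X_i$ be a bounded function of $(W,Y_{<i})$, and let $Y_i=X_i+N_i$. Put $I_i=I(W;Y_i\mid Y_{<i})$, so that $\sum_iI_i=I(W;Y)$. Then there is a standard Gaussian vector $Z$, which is a function of $Y$, such that

$$E[X_iZ_i]\ge2\sigma_i\sinh I_i\quad\text{for all } i. \qquad (6)$$

**The proof** applies Lemma 1 conditionally. Given $Y_{<i}=y$, the variable $X_i$ is a function of $W$ and is independent of $N_i$. Let $Z_i$ be the variable that Lemma 1 produces for this conditional law.

The conditional law of $Z_i$ is standard normal for every $y$. So $Z_i$ is independent of $Y_{<i}$, and hence of $Z_{<i}$. Moreover,

$$E[X_iZ_i\mid Y_{<i}=y]\ge2\sigma_i\sinh I(W;Y_i\mid Y_{<i}=y).$$

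Averaging over $y$ and using convexity again gives (6). □

**Theorem 1 (lower bound on complexity):** Let $X$ take values in a class $F\subset\mathbb R^n$.

A) If $Y=X+N$ with $N\sim N(0,\sigma^2I_n)$ independent of $X$, then

$$G(F)\ge2\sigma\sinh\frac{I(X;Y)}{n}. \qquad (7)$$

If $X$ is instead generated with feedback from a message $W$, as in Lemma 2, then (7) holds with $I(W;Y)$ in place of $I(X;Y)$.

B) Let $Y^1,\dots,Y^K$ be observations of the same $X$ in independent Gaussian noises of variances $\sigma_1^2,\dots,\sigma_K^2$. Let $R_k=\frac1nI(X;Y^k\mid Y^1,\dots,Y^{k-1})$. Then

$$G(F)^2\ge\sum_{k=1}^K(2\sigma_k\sinh R_k)^2. \qquad (8)$$

**The proof** uses the fact that $nG(F)\ge E\langle X,Z\rangle$ for every standard Gaussian $Z$, however it is coupled with $X$.

For A), sum (6) over $i$ and apply Jensen's inequality. Without feedback, take $W=X$.

For B), apply Lemma 2 with $W=X$ to all $nK$ scalar observations, listing $Y^1$ first, then $Y^2$, and so on. This gives independent standard Gaussian vectors $Z^1,\dots,Z^K$ with

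$$\tfrac1nE\langle X,Z^k\rangle\ge b_k:=2\sigma_k\sinh R_k.$$

If $b=0$, there is nothing to prove. Otherwise $Z=\sum_kb_kZ^k/\|b\|$ is standard Gaussian and $\frac1nE\langle X,Z\rangle\ge\|b\|$. □

The bound in the other direction is a familiar consequence of rate–distortion theory.

**Lemma 3:** If $F$ lies in a ball of radius $\sqrt{nP}$ and $|F|\le e^{nR}$, then $G(F)^2\le P(1-e^{-2R})$.

**The proof** regards $F$ as a quantizer. Centre the ball at the origin. Let $X^*$ be the maximizer in (2), and put $\hat Z=E[Z\mid X^*]$. Since $I(Z;X^*)\le nR$, the Gaussian rate–distortion bound [18] gives $E\|Z-\hat Z\|^2\ge ne^{-2R}$. Hence $E\|\hat Z\|^2\le n(1-e^{-2R})$. Now apply the Cauchy–Schwarz inequality to $nG(F)=E\langle X^*,\hat Z\rangle$. □

**Theorem 2 (exact capacity):** For every $g>0$,

$$C(g)=\operatorname{arsinh}\frac g{2\sigma}.$$

The capacity is unchanged if feedback is allowed, provided that every transmitted vector lies in a class of complexity at most $g$.

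Without feedback, the error tends to one at every rate above $C(g)$. More precisely, if $n\ge2$, $G(F)\le g$ and $e(F)\le1-2\delta$ with $\delta>0$, then

$$\ln|F|\le\frac n{n-1}\left(n\phi(g)+\sqrt{\frac{2n}\delta}+\ln\frac{2n}\delta\right)+\ln\frac1\delta. \qquad (9)$$

**The proof of sufficiency** uses (F1) with $P=P_g$ and $R=\phi(g)$. By Lemma 3 and (3), the resulting classes have complexity at most $g$.

**The proof of necessity** starts from Fano's inequality. A scheme with $M$ messages and error $\varepsilon$, with or without feedback, satisfies

$$(1-\varepsilon)\ln M-\ln2\le I(W;Y)\le n\phi(g)$$

by Theorem 1. This establishes the capacity.

For (9) we use the Gaussian Poincaré inequality, a device taken from [20]. Fix an optimal decoder $D$. Let $F'$ consist of the patterns that $D$ identifies with probability at least $\delta$. Then $|F'|\ge\delta|F|$.

Let $X$ be uniform on $F'$, and put $V=-\ln p(X\mid Y)$, so that $EV=H(X\mid Y)$. For fixed $x$,

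$$\nabla_y\left[-\ln p(x\mid y)\right]=\frac{E[X\mid Y=y]-x}{\sigma^2}.$$

The Poincaré inequality states that $\operatorname{Var}f(N)\le\sigma^2E\|\nabla f(N)\|^2$. So $v(x)=\operatorname{Var}(V\mid X=x)$ satisfies

$$E\,v(X)\le\sigma^{-2}E\|X-E[X\mid Y]\|^2\le n.$$

Put $s=\ln(2n/\delta)$. Conditioning on $Y$ shows that $\Pr(D(Y)=X,\ V>s)\le e^{-s}$. Call $x$ bad if $\Pr(V\le s\mid X=x)<\delta/2$. For a bad $x$, the event $\{D(Y)=X,\ V>s\}$ has conditional probability above $\delta/2$. Hence at most a fraction $1/n$ of $F'$ is bad.

If $x$ is not bad, Chebyshev's inequality gives

$$E[V\mid X=x]\le s+\sqrt{2v(x)/\delta}.$$

For every $x$, the same expectation equals $\ln|F'|$ minus a relative entropy, so it is at most $\ln|F'|$. Therefore

$$H(X\mid Y)\le s+\sqrt{2n/\delta}+\tfrac1n\ln|F'|.$$

By (7), $\ln|F'|\le n\phi(g)+H(X\mid Y)$. Rearranging gives (9). □

The design of Section III uses a ball only as a tool. The next theorem shows that every optimal design contains this structure.

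**Theorem 3 (optimal classes):** Let $g>0$. Suppose that $G(F_n)\le g$, $R(F_n)\to\phi(g)$ and $e(F_n)\to0$. Then there are subclasses $F_n'\subset F_n$ with $R(F_n')\to\phi(g)$ and $e(F_n')\to0$, each contained in a ball of radius $\sqrt{n(P_g+o(1))}$.

**The proof** splits the observation in two. First discard the half of $F_n$ with the larger error probabilities. The maximal error of the remaining class tends to zero, so the same holds for all its subclasses.

Let $X$ be uniform on the remaining class, with associated functions $I_n$ and $m_n$. Write $c=\phi(g)$, $P=P_g$ and $\tau=\sigma^{-2}$. By Fano's inequality, $I_n(\tau)\to c$.

Fix $0<t<\tau$. Two observations with noise variances $1/t$ and $1/(\tau-t)$ are together equivalent to one with variance $1/\tau$. By (8), every limit point $r$ of $I_n(t)$ satisfies

$$B(r):=\frac{4\sinh^2r}{t}+\frac{4\sinh^2(c-r)}{\tau-t}\le g^2.$$

Put $r_*=\frac12\ln(1+tP)$. Using $e^{2c}=1+\tau P$, we compute

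$$B(r_*)=\frac{\tau P^2}{1+\tau P}=g^2,\qquad B'(r_*)=\frac{2\tau P^2}{1+\tau P}>0.$$

Since $B$ is convex, $r\le r_*<tP/2$. By (F2), for all large $n$,

$$m_n(t)\le 2I_n(t)/t\le P. \qquad (10)$$

Fix $\eta>0$, and let $\pi_n$ be the largest probability that $X$ gives to a ball of radius $\sqrt{n(P+\eta)}$. Consider the event

$$\|X-E[X\mid Y_t]\|^2\le n(P+\eta).$$

By (10) and Markov's inequality, its probability is at least $\theta=\eta/(P+\eta)$. Under the product of the marginal laws of $X$ and $Y_t$, the same set of pairs has probability at most $\pi_n$. Data processing for relative entropy gives

$$nI_n(t)\ge\theta\ln(1/\pi_n)-\ln2 .$$

Thus $\limsup\frac1n\ln(1/\pi_n)\le tP/(2\theta)$. The number $\pi_n$ does not depend on $t$, so letting $t\to0$ shows that $\pi_n=e^{-o(n)}$. Take $F_n'$ to be the part of the class inside a best ball, and let $\eta\to0$ sufficiently slowly. □

The same law controls the uncertainty that remains when exact recognition is impossible. Define the minimax error

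$$\mathcal E(F)=\inf_{\hat x}\ \sup_{x\in F}\ \tfrac1nE\|\hat x(x+N)-x\|^2 .$$

**Theorem 4 (exact worst-case error):** If $G(F)\le g$, then

$$\mathcal E(F)\le\sigma^2\left(1-e^{-2\phi(g)}\right)=\frac{2g\sigma^2}{g+\sqrt{g^2+4\sigma^2}}. \qquad (11)$$

For every $g>0$, the supremum of $\mathcal E(F)$ over such classes tends to the right side as $n\to\infty$.

**The proof of the bound** uses the minimax theorem: for compact $F$, the minimax error is the supremum of the Bayes errors $m(\sigma^{-2})$ over priors on $F$ [21]. By (F3) and (7), each Bayes error is at most the right side of (11).

**The proof of sharpness** rests on the known behaviour of good codes just below their decoding threshold [22]. Fix $\tilde\sigma<\sigma$, and put $\tilde\tau=\tilde\sigma^{-2}$ and $\tau=\sigma^{-2}$. Let $\tilde c$ and $\tilde P$ be the values of $\phi(g)$ and $P_g$ for noise level $\tilde\sigma$.

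Let $X$ be uniform on the classes constructed in Theorem 2 for that noise level. Then $I_n(\tilde\tau)\to\frac12\ln(1+\tilde\tau\tilde P)$ by Fano's inequality, while $I_n(\tau)\le\frac12\ln(1+\tau\tilde P)$ by (F1). By (F2),

$$m_n(\tau)\ge2\,\frac{I_n(\tilde\tau)-I_n(\tau)}{\tilde\tau-\tau}\ge\frac{\tilde P}{1+\tilde\tau\tilde P}-o(1)=\tilde\sigma^2\left(1-e^{-2\tilde c}\right)-o(1).$$

Since $\mathcal E(F_n)\ge m_n(\tau)$, it remains to let $\tilde\sigma\uparrow\sigma$. □

For comparison, least squares over the convex hull of $F$ gives the standard bound $g\sigma$, and the estimate $\hat x=Y$ gives $\sigma^2$. The right side of (11) is smaller than both.

**Theorem 5 (coloured noise):** Suppose the noise covariance has eigenvalues $\sigma_1^2,\dots,\sigma_K^2>0$ with multiplicities $n_k$, where $n_k/n\to a_k>0$. Then the capacity at complexity $g>0$ is

$$\sum_ka_k\operatorname{arcosh}\max\left(1,\frac\nu{\sigma_k}\right),\qquad\text{where }\nu>0\text{ solves}\quad2\sum_ka_k\sqrt{(\nu^2-\sigma_k^2)_+}=g .$$

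**The proof** begins with a rotation that makes the covariance diagonal. Let $r_k=\operatorname{arcosh}\max(1,\nu/\sigma_k)$. This number maximizes $\nu r-\sigma_k\sinh r$ over $r\ge0$, and $2\sum_ka_k\sigma_k\sinh r_k=g$.

Summing (6) over the coordinates therefore gives

$$\frac\nu nI(X;Y)\le\frac g2+\sum_k\frac{n_k}n\left(\nu r_k-\sigma_k\sinh r_k\right)=\nu\sum_ka_kr_k+o(1).$$

Fano's inequality now gives necessity.

For sufficiency, apply Theorem 2 in the $k$-th eigenspace with a budget slightly below $2\sigma_k\sinh r_k$, using a single point when $r_k=0$. The Cartesian product of these classes has vanishing error and, for large $n$, complexity at most $g$. Its rate can be made arbitrarily close to $\sum_ka_kr_k$. □

## V. EXAMPLES AND FUTURE WORK

*Numerical comparison.* The table lists rates in nats. The second column is the capacity of the full ball of radius $g\sqrt n$, whose complexity tends to $g$.

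| $g/\sigma$ | Ball, $\frac12\ln(1+g^2/\sigma^2)$ | Exact capacity | Earlier bound, $\ln(1+g/\sigma)$ |
|---|---|---|---|
| 0.1 | 0.005 | 0.050 | 0.095 |
| 1 | 0.347 | 0.481 | 0.693 |
| 4 | 1.417 | 1.444 | 1.609 |

Taking the convex hull does not change (2). So in high dimension the ball, which has the largest volume among convex bodies of given width, does not have the largest capacity. The convex hull of a Shannon code does better.

*Repetition.* Repeating a pattern is the simplest coding method suggested in [1]. Observing the same pattern $K$ times replaces $\sigma$ by $\sigma/\sqrt K$. Hence rate $R$ is attainable at complexity $g$ exactly when

$$K\ge4\sigma^2\sinh^2(R)/g^2 .$$

In this model no fixed noise threshold plays the role of the 1/2 criterion of [1]. The capacity is positive at every noise level.

*Rademacher complexity.* Let $\operatorname{Rad}(F)$ be defined by (2) with independent random signs in place of $Z$. Its average over a uniformly random rotation of $F$ equals $G(F)\sqrt n/E\|Z\|$. Since $\sqrt n/E\|Z\|\to1$, formula (1) is also the capacity for this averaged Rademacher complexity.

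In a fixed basis, (7) fails for $\operatorname{Rad}$ by an unbounded factor. Take $F=\{ae_1,\dots,ae_n\}$ with $a=\sigma\sqrt{3\ln n}$. The largest noise coordinate is at most $\sigma\sqrt{2\ln n}$ with probability tending to one, so $e(F)\to0$. Yet $nR(F)=\ln n$, while $n\operatorname{Rad}(F)\le\sigma\sqrt{3\ln n}$.

Three questions are left open. The first is the exact term of order $\sqrt n$ in $\ln|F|$ at a fixed error probability. The second is the least complexity needed to meet prescribed rates at several noise levels at once, for which (8) gives a necessary condition. The third is the corresponding law for VC dimension, the other extension proposed in [1].

## VI. CONCLUSIONS

We have computed the mapping from complexity to rate for Gaussian complexity and Gaussian noise. The main results are as follows.

(1) Conveying $R$ nats per coordinate requires complexity at least $2\sigma\sinh R$, in every dimension and even with feedback.

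(2) This bound is attained asymptotically at every rate. Every optimal class contains a capacity-achieving Shannon code of power $\sigma^2(e^{2R}-1)$.

(3) The same argument gives the exact worst-case estimation error and the exact capacity in coloured noise.
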